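\documentclass[journal]{IEEEtran}
\usepackage{amssymb,latexsym,amsmath,cite}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\begin{document}
\title{A coin-tossing proof that a minimum inter-sample spacing forces aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that samples a continuous time stationary process usually
needs a fixed amount of time between two readings. Srivastava and
Sengupta showed that no point process obeying such a constraint can
distinguish all power spectra, under either of the two standard
definitions of alias-free sampling. They gave a separate moment
calculation for each definition. In this paper both statements are
obtained from one observation: if a signal displays a fresh coin toss
at least as often as it can be read, then the readings are independent
coin tosses, whatever the rate of tossing. The proof takes a few lines
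and uses no theory of point processes. It shows that the whole
distribution of the data fails to determine the spectrum, and it
extends to adaptively chosen sampling times. We also give a short proof
of the same authors' companion theorem, that suitable renewal sampling
is alias-free for every finite band.
\end{abstract}

\section{Introduction}\label{S1}
Uniformly spaced samples of a stationary stochastic process determine
its power spectrum only when something, such as a bound on the
bandwidth, is known in advance. Shapiro and Silverman \cite{Silverman}
discovered that random sampling times can remove this ambiguity. Their
notion of alias-free sampling was developed by Beutler \cite{Beutler},
and a second notion, better suited to estimation, was proposed by Masry
\cite{Masry}. Poisson sampling is alias-free in both senses, with no
restriction on the bandwidth.

However, a Poisson process contains arbitrarily close pairs of points.
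Srivastava and Sengupta \cite{SS} asked what happens when consecutive
samples have to be at least $d$ apart. Their main result
\cite[Theorems~1 and~2]{SS} is that alias-free sampling of the class of
all spectra then becomes impossible in both senses. They also showed
that suitable renewal schemes remain alias-free, in Masry's sense, for
every finite band \cite[Theorem~5]{SS}, and they later constructed an
estimator for that case \cite{SS2}.

The proof in \cite{SS}, which is the only earlier proof of the main
result known to us, works with second moments. It takes processes whose
covariance functions vanish outside $[-d,d]$, such as those with
triangular covariance, and follows these functions through the sampling
operation. For the first definition, they are integrated against the
distributions of the $n$-step spacings. For the second, the covariance
measure of the samples is expressed through the reduced covariance
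measure of the sampling times, which is in turn expanded in Palm-type
conditional probabilities quoted from the point process literature.

These calculations can be avoided by choosing the sample paths of the
counter-example, instead of only its covariance function. We use a
signal that holds an independent random sign on each cell of a grid.
When the cells have length at most $d$, no cell is sampled twice. The
data then have the same distribution for every such cell length, and
there is nothing left to compute under either definition.

The ingredients are old. The signal is the random binary wave of
engineering textbooks \cite{Papoulis}. Its covariance function is the
triangular one of \cite{SS}, and the idea of hiding the difference
between two spectra at lags below $d$ comes from that paper. The loss of
small lags is also familiar as the dead time effect in laser Doppler
anemometry \cite{Buchhave}. In geostatistics, variation on a scale finer
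than the sampling distance is known to resemble white noise, under the
name of the nugget effect \cite[Section~2.3.1]{Cressie}. Our
contribution is to replace the two moment calculations by a single
argument about the distribution of the data.

In Section~\ref{S2}, we recall the assumptions and the two definitions.
Section~\ref{S3} presents the main theorem and the counter-example,
followed by the result on bandlimited spectra. In Section~\ref{S4}, we
turn to estimation and adaptive sampling. Section~\ref{S5} contains some
closing comments. The proofs are in the appendix.

\section{Two Notions of Alias-free Sampling}\label{S2}
We follow the set-up of \cite{SS}. The signal
$X=\{X(t),~t\in\mathbb{R}\}$ is real, has mean zero, and is wide sense
stationary and mean square continuous. Its covariance function $C$ and
its spectrum $\Phi$, a finite measure, determine each other through
\begin{equation}\label{bochner}
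C(u)=\int_{-\infty}^{\infty}e^{iu\lambda}\,\Phi(d\lambda).
\end{equation}
The signal is read at the random times $\tau=\{t_n,~n\in\mathbb{Z}\}$.
By the {\it data} we mean the sequence of pairs $(t_n,X(t_n))$. The
first notion requires two assumptions.

\bigskip
{Assumption \bf A1.} The signal $X$ and the times $\tau$ are
independent.

{Assumption \bf A2.} The times form a stationary point process, and for
each $n$ the law of $t_{m+n}-t_m$ is the same for all~$m$.

\bigskip
The quantities $r(n)=E[X(t_{m+n})X(t_m)]$ are then free of $m$. Let $R$
be the sequence $\{r(n),~n\in\mathbb{Z}\}$.

\bigskip\noindent
{\bf Definition 1} \cite{Silverman,Beutler}{\bf.} Under {\bf A1} and
{\bf A2}, the scheme $\tau$ is alias-free for a class $\mathbb{S}$ of
spectra if signals with distinct spectra in $\mathbb{S}$ always have
distinct sequences $R$.

\bigskip
For the second notion, {\bf A2} is replaced by the following.

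\bigskip
{Assumption \bf A3.} The times form a stationary and orderly point
process with finite second moments.

\bigskip
For bounded Borel sets $B$, put $Z(B)=\sum_{t_n\in B}X(t_n)$. The
covariance measure $\mu_z$ of $Z$ is characterized by
$$E[Z(A)Z(B)]=\int_A\mu_z(B-t)\,dt.$$

\bigskip\noindent
{\bf Definition 2} \cite{Masry}{\bf.} Under {\bf A1} and {\bf A3}, the
scheme $\tau$ is alias-free for a class $\mathbb{S}$ of spectra if
signals with distinct spectra in $\mathbb{S}$ always have distinct
measures $\mu_z$.

\bigskip
Both $R$ and $\mu_z$ are defined by expectations of functions of the
data, so both are determined by the distribution of the data. The main
theorem requires no other fact about them.

\section{Sampling with a Minimum Spacing}\label{S3}
We now impose the constraint.

\bigskip
{Assumption \bf A4.} There is a constant $d>0$ such that
$t_{n+1}-t_n\ge d$ for all $n$.

\subsection{General spectra}
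The following statement combines Theorems~1 and~2 of \cite{SS} with the
refinement concerning densities that is noted there.

\bigskip\noindent
{\bf Theorem 1.} Let $\tau$ satisfy {\bf A1} and {\bf A4}. Let
$\mathbb{S}$ be the class of all spectra, or the smaller class of
spectra with an integrable and square integrable density.
\begin{enumerate}
\item[(i)] Under {\bf A2}, $\tau$ is not alias-free for $\mathbb{S}$ in
the sense of Definition~1.
\item[(ii)] Under {\bf A3}, $\tau$ is not alias-free for $\mathbb{S}$ in
the sense of Definition~2.
\end{enumerate}

\bigskip
One counter-example serves for both parts. Let $\xi_k$,
$k\in\mathbb{Z}$, be fair signs (equal to $\pm1$ with probability $1/2$
each), and let $U$ be uniform on $[0,1)$. Take all these variables to be
independent of one another and of $\tau$. For $0<a\le d$, define
\begin{equation}\label{wave}
X_a(t)=\xi_{\lfloor t/a+U\rfloor},
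\end{equation}
where $\lfloor x\rfloor$ is the largest integer not exceeding $x$. Thus
a coin is tossed every $a$ units of time, and $X_a$ displays the latest
outcome. The random shift $U$ makes the signal stationary. We check in
the appendix that the spectrum of $X_a$ depends on $a$, while the
distribution of the data does not.

Such pairs of indistinguishable signals occur near every spectrum.
Indeed, let $Y$ be a signal independent of all the above variables, and
let $\epsilon>0$. Conditioning on $Y$ as well, the same argument shows
that $Y+\epsilon X_d$ and $Y+\epsilon X_{d/2}$ yield identically
distributed data, although their spectra differ.

\subsection{Bandlimited spectra}
The counter-example works because a covariance function can be changed
at small lags without being changed at large ones. This cannot happen
for bandlimited spectra, whose covariance functions are analytic.

\bigskip\noindent
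{\bf Theorem 2.} Let $\tau$ be a renewal process satisfying {\bf A1} and
{\bf A3}, whose spacings have a density that is positive on some
nonempty open interval. Then, for every finite $\lambda_0>0$, $\tau$ is
alias-free in the sense of Definition~2 for the class of spectra
supported on $[-\lambda_0,\lambda_0]$.

\bigskip
Theorem~5 of \cite{SS} is the case in which {\bf A4} holds and the
interval is a half-line. It is proved there by expanding the covariance
functions in sinc series, reducing their difference to a finite sum, and
examining the zeros and poles of a rational function. We start from the
same standard expression for $\mu_z$ and replace all these steps by the
identity theorem. This use of analyticity is classical in the theory of
bandlimited functions. The related principle that covariance estimation
is governed by the set of differences of the sampling times appears in
the work of Cohen, Eldar and Leus \cite{Cohen}.

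\section{Consequences for Estimation}\label{S4}
Equality of $R$ or of $\mu_z$ for two signals leaves open the
possibility that some other feature of the data tells them apart.
Equality of the distributions excludes it. One may still hope to do
better by dropping {\bf A1} and choosing each sampling time in the light
of the earlier readings. Such a scheme is described as follows.

\bigskip
{Assumption \bf B1.} For $n=1,2,\ldots$,
$$t_n=g_n\bigl(V,X(t_1),\ldots,X(t_{n-1})\bigr),$$
where $V$ is a random element independent of $X$, and the measurable
functions $g_n$ satisfy
$$g_{n+1}(v,x_1,\ldots,x_n)\ge g_n(v,x_1,\ldots,x_{n-1})+d$$
for all values of their arguments.

\bigskip
Adaptation does not help, since every reading of $X_a$ still uncovers a
new coin. In the next statement the signs and $U$ are taken to be
independent of $V$, and $\phi_a$ denotes the continuous spectral density
of $X_a$.

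\bigskip\noindent
{\bf Theorem 3.} Suppose that the scheme satisfies either {\bf A1} and
{\bf A4}, or {\bf B1}. Then the data obtained from $X_a$ have the same
distribution for all $a\in(0,d]$. Moreover, every estimator
$\widehat\phi(0)$, even one that uses the entire infinite record,
satisfies
$$P\left(\bigl|\widehat\phi(0)-\phi_a(0)\bigr|\ge\frac{d}{8\pi}\right)
\ge\frac12$$
for at least one of $a=d$ and $a=d/2$.

\section{Concluding remarks}\label{S5}
The impossibility theorem of Srivastava and Sengupta follows from the
fact that two instants at least $d$ apart cannot lie in one half-open
cell of length at most $d$. Stationarity and orderliness of the sampling
times play no part in the proof; they are needed only to state the two
definitions. The conclusion therefore holds for any notion of alias-free
sampling that asks for the spectrum to be recovered from the
distribution of the data.

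The positive result for Definition~2 has an equally short explanation in
the analyticity of bandlimited covariance functions. Theorems~3 and~4 of
\cite{SS} address the separate question of bandlimited spectra under
Definition~1, and are neither used nor reproved here.

\appendix

\noindent{\bf Proof of Theorem 1.} Let $X_a$ be given by (\ref{wave}),
with $0<a\le d$.

Condition on $\tau$ and $U$, which are independent of the signs. Since
$(t_{n+1}-t_n)/a\ge1$, the integers $k_n=\lfloor t_n/a+U\rfloor$ are
strictly increasing. The readings $X_a(t_n)=\xi_{k_n}$ are therefore
independent fair signs, whatever the values of $\tau$ and $U$. Hence the
distribution of the data does not depend on $a$, and neither does $R$
(under {\bf A2}) or $\mu_z$ (under {\bf A3}).

On the other hand, $X_a$ has mean zero, and for $u\ge0$,
\begin{align*}
E[X_a(t)X_a(t+u)]
&=P\left(\left\lfloor\tfrac ta+U\right\rfloor
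=\left\lfloor\tfrac{t+u}a+U\right\rfloor\right)\\
&=\max\{1-u/a,\,0\},
\end{align*}
because the fractional part of $t/a+U$ is uniform on $[0,1)$. This is a
continuous function of $u$ alone, so $X_a$ is wide sense stationary and
mean square continuous. The function changes with $a$, so $X_d$ and
$X_{d/2}$ have different spectra. This proves (i) and (ii) for the class
of all spectra.

The same pair serves for the smaller class, since Fourier inversion
gives the spectral density
$$\phi_a(\lambda)=\frac{1-\cos(a\lambda)}{\pi a\lambda^2},
\qquad\phi_a(0)=\frac a{2\pi},$$
which is bounded and integrable.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 2.} Let $\beta>0$ be the intensity of $\tau$, and
let the spacing density $f$ be positive on the open interval
$J\subset(0,\infty)$. We use two standard formulas. First, under
{\bf A1} and {\bf A3} one has $\mu_z(du)=C(u)\,\nu(du)$, where $\nu$ is
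the reduced second moment measure of $\tau$ \cite{Masry}. Second, for a
stationary renewal process,
$$\nu(du)=\beta\,\delta_0(du)+\beta\sum_{n=1}^\infty f^{*n}(|u|)\,du,$$
where $\delta_0$ is the unit mass at zero and $f^{*n}$ is the $n$-fold
convolution of $f$ \cite{Daley}. In particular, $\nu$ has a positive
density on~$J$.

Suppose that two signals with spectra $\Phi_1$, $\Phi_2$ supported on
$[-\lambda_0,\lambda_0]$ have the same $\mu_z$. Their covariance
functions $C_1$, $C_2$ then agree almost everywhere on $J$. By
(\ref{bochner}), $C_1-C_2$ is the restriction to the real line of
$$G(z)=\int_{[-\lambda_0,\lambda_0]}e^{iz\lambda}\,
(\Phi_1-\Phi_2)(d\lambda),\qquad z\in\mathbb{C}.$$
As the range of integration is bounded, the exponential series can be
integrated term by term, and $G$ is entire. An entire function whose
zeros have a finite accumulation point vanishes identically
\cite[Theorem~10.18]{Rudin}. Hence $C_1=C_2$, and so
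$\Phi_1=\Phi_2$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 3.} Under {\bf A1} and {\bf A4}, the first
assertion was established in the proof of Theorem~1. Under {\bf B1},
condition on $V$ and $U$, and fix $e_1,\ldots,e_n\in\{-1,1\}$. The
integers
$$k_j=\lfloor g_j(V,e_1,\ldots,e_{j-1})/a+U\rfloor,\qquad 1\le j\le n,$$
are then nonrandom and strictly increasing. If the first $j-1$ readings
are $e_1,\ldots,e_{j-1}$, the next one is $\xi_{k_j}$. By induction, the
first $n$ readings equal $e_1,\ldots,e_n$ exactly when $\xi_{k_j}=e_j$
for all $j\le n$, an event of conditional probability $2^{-n}$. Thus the
readings are independent fair signs, independent of $V$. The sampling
times are functions of $V$ and the readings, so the distribution of the
data does not depend on $a$.

The second assertion follows by Le Cam's two-point argument
\cite{LeCam}. Since $\phi_d(0)-\phi_{d/2}(0)=d/(4\pi)$, the open
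intervals of radius $d/(8\pi)$ around these two values are disjoint. The
estimator has the same distribution under both signals, and this
distribution gives probability at most $1/2$ to one of the two
intervals.\hfill$\Box$

\end{document}
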